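# Limits of Coding for Content Push via Energy Harvesting Small Cells over Wideband and Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A small-cell base station powered by harvested energy can unicast a content upon request or push it to all users in advance. Earlier work optimizes the choice between these two actions. This paper asks what arbitrary coding can achieve. We consider static users at different distances, who store everything they overhear and give no channel feedback, on a Gaussian fading channel of unlimited bandwidth or on a packet erasure channel. A *top-up policy* codes each content separately and records only the total energy spent on it. For large contents and vanishing error probability, we prove that every coding scheme can be imitated by a causal top-up policy that serves the same requests on every sample path. In each slot, the imitation needs no extra energy if the scheme is a linear erasure code, and less than 17 times the energy for any other code. These factors do not depend on the battery, the library, the distances, or the traffic and energy statistics. With infinite battery capacity, the factor on total energy is one for all codes and push is unnecessary. For the content model of Gong, Zhou, Zhou and Niu, this yields the exact infinite-battery blocking probability, minimized over all codes.

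## I. Introduction

Renewable energy does not arrive when traffic does. A small-cell base station (SBS) that relies on energy harvesting (EH) wastes energy when its battery is full, and hands requests to the macro-cell base station (MBS) when it is empty. Content push was proposed to reduce this mismatch: the SBS broadcasts popular contents while it has energy, and the users keep them [1]–[3].

Gong, Zhou, Zhou and Niu [1] minimize the blocking probability of such an SBS over three actions: sleep, unicast and push. They attribute two benefits to push. It avoids repeated transmissions of a content, and it moves energy to later times. Its price is that it must reach the cell edge. Related studies treat finite receiver buffers [4], contents with finite lifetimes [5], and offline EH broadcasting [6]. The formulations in [1]–[5] optimize within a prescribed set of transmission methods, so they do not bound what a different code could do.

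Information-theoretic studies of caching [7] provide such bounds in other settings. For one user with a noiseless link and independent contents, storing the most popular contents without coding is optimal [8]. For the Gaussian broadcast channel, [9] bounds the delivery power, with error-free placement at no energy cost and a converse for uncoded placement. For private messages known in advance, time sharing is optimal on the wideband Gaussian broadcast channel [10], [11]. For streaming over a single erasure link, separate coding of messages is asymptotically optimal under certain erasure models [12]. None of these results covers a push that is itself noisy, reaches users of different channel quality, and must be chosen before the requests are known.

In that situation coding could act as a hedge. Suppose the SBS spends surplus energy on the XOR of two contents. No user learns anything about either one, but a later transmission of one releases the other. To match this without coding, a policy must assign the surplus to specific contents before the battery overflows, and the assignment must suit every future request from every distance. We show that such an assignment exists, exactly for linear erasure codes and up to a constant in general.

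We assume static users with unlimited storage and no channel feedback, on a wideband Gaussian or a packet erasure channel. For large contents and vanishing error probability, the contributions are as follows.

- For any battery capacity, every code is imitated slot by slot by a causal top-up policy. The energy factor is 1 for linear erasure codes and below 17 for arbitrary codes. It is 1 for arbitrary codes if the future is known (Theorem 1).
- With bounded energy arrivals, a top-up policy needs to push only when the next arrival could overflow the battery (Lemma 5). With infinite battery capacity, no code outperforms policies that never push (Theorem 2). Thus, in our model, moving energy in time is the only benefit that requires push.
- For the content and traffic model of [1] with infinite battery capacity, we find the exact minimum blocking probability over all codes, for every library size (Theorem 3).

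Top-up transmission is a form of incremental redundancy with overhearing [13]–[15], and the cumulative bound behind Theorem 2 is the wideband broadcast converse [10], [11]. The new part is the causal, slot-by-slot converse. We do not determine whether the constant 17 can be lowered to 1.

Section II describes the model. Sections III and IV treat finite and infinite battery capacity, respectively. Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Content Request and Channel Model

Time is divided into slots $k=1,2,\ldots$. The contents $W_1,W_2,\ldots$ are numbered in order of creation. They are independent and uniform, with entropy $n$ nats each. A content can be requested from its creation until it expires, and at most $N$ contents are current at any time. Let $\mathcal N_k$ be the set of contents created by slot $k$, with $\mathcal N_0=\emptyset$.

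Each slot brings finitely many requests. A request is a pair $(i,x)$, where $i$ is the content and $x\in(0,E_p]$ is the *cost* of the user. The cost is the minimum energy needed to deliver one content to that user alone. With cell radius $R$ and pathloss exponent $\alpha$, a user at distance $d$ has $x=E_p(d/R)^\alpha$. We consider two channels.

*Gaussian channel.* In slot $k$ the SBS sends a complex vector $X_k$ of any finite dimension. In each dimension, a user of cost $x$ observes $h$ and
$$
x^{-1/2}hX+Z. \tag{1}
$$
The noise $Z\sim\mathcal{CN}(0,1)$ and the fading $h$ are independent and i.i.d. over dimensions and slots, with $\mathbb E|h|^2=1$. The SBS does not know the fading. The energy used is $U_k=\mathbb E\|X_k\|^2/n$, where the expectation is over the contents.

*Erasure channel.* Here $X_k$ is a list of packets of a fixed size, and $U_k$ is their total size in nats divided by $n$. A user of cost $x\ge1$ receives each packet independently with probability $1/x$. Actual users have $x\ge1$. In the analysis, a cost $x<1$ denotes a user who receives every packet.

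Let $Y_k(x)$ be the observation in slot $k$, and let $Y^k(x)=(Y_1(x),\ldots,Y_k(x))$. Users are always present, have fixed costs, keep all their observations, and do not report them. Signals from the MBS are not used to decode later requests, as is the case when each request comes from a different user.

### B. Coding and Energy Model of the SBS

The *history* in slot $k$ consists of the creations, expiries and requests so far, the earlier energy arrivals, and any shared random seed. It is known to all parties. Its law is arbitrary, except that it is independent of the content values and of the channel randomness.

For each history, a *scheme* specifies $X_k$ as an arbitrary function of $(W_i)_{i\in\mathcal N_k}$, and accepts or blocks each request of slot $k$. The scheme is *linear* if it operates on the erasure channel, the contents and packets are vectors over a finite field, and every packet is a linear function of the contents.

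As in [1], with harvested energy $A_k$ and battery capacity $B_{\max}\in(0,\infty]$, a scheme is *feasible* if
$$
U_k\le E_k,\qquad E_{k+1}=\min\{B_{\max},\,E_k-U_k+A_k\},\qquad E_1=0. \tag{2}
$$
Given the history, an accepted request $(i,x)$ must be decodable from $Y^k(x)$ with error probability at most $\varepsilon$. We call
$$
\eta=1-\varepsilon-(\ln 2)/n \tag{3}
$$
the *reliability* of the scheme, and assume $\eta>0$.

### C. Top-Up Policies

A *top-up policy* keeps a level $y_i(k)\ge0$ for each content. The level is zero before the content is created and is nondecreasing in $k$. In slot $k$ the policy spends
$$
\tilde U_k=\sum_i\,[y_i(k)-y_i(k-1)],
$$
and it serves a request $(i,x)$ if $y_i(k)\ge x$.

The policy is *causal* if its levels depend only on the present history. It is *on-demand* if it raises $y_i$ only to the cost of a present request for $i$. Any other increase is a *push*. The policy is *$c$-feasible* if its spending satisfies (2) after all $A_k$ and $B_{\max}$ are multiplied by $c$.

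**Lemma 1.** *Let $0<\delta<1$. For every $(1-\delta)$-feasible causal top-up policy, there are feasible schemes, with reliability arbitrarily close to 1, that accept all the requests served by the policy. On the erasure channel these schemes are linear.*

*Proof:* See Appendix A. ∎

### D. Problem Formulation

Following [1], the blocking probability is $\limsup_{K\to\infty}\mathbb E[\bar K]/K$, where $\bar K$ is the number of requests blocked in the first $K$ slots. We want to find
$$
p^*(B_{\max})=\lim_{\eta\uparrow1}\ \inf\{\text{blocking probability of feasible schemes with reliability at least }\eta\}. \tag{4}
$$
Let $p^*_{\rm lin}(B_{\max})$ be the same quantity for linear schemes. Let $p_{\rm T}(c)$ be the infimum of the blocking probability over $c$-feasible causal top-up policies.

## III. Separation with Finite Battery Capacity

### A. Information Inequalities

Fix a scheme and a history. For a set $S$ of contents, define
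$$
F_k(S,x)=\frac1n I\big(W_S;Y^k(x)\big),\qquad
G_k(S,x)=\frac xn I\big(X_k;Y_k(x)\,\big|\,Y^{k-1}(x),W_S\big), \tag{5}
$$
with $F_0=0$. The quantity $G_k$ is the part of the energy of slot $k$ that is still informative to a user of cost $x$ who knows $W_S$. If $(i,x)$ is accepted in slot $k$, Fano's inequality and channel degradation give
$$
F_t(\{i\},x')\ge\eta\qquad\text{for all }t\ge k,\ x'\le x. \tag{6}
$$

**Lemma 2.** *The function $F_k(\cdot,x)$ is nonnegative and supermodular. The function $G_k$ takes values in $[0,U_k]$, is nonincreasing in $S$, and is nondecreasing in $x$. Moreover,*
$$
F_k(S,x)-F_{k-1}(S,x)=\frac{G_k(\emptyset,x)-G_k(S,x)}{x}. \tag{7}
$$

**Lemma 3.** *If $i_1,\ldots,i_m$ are distinct contents created in slots $s,\ldots,t$, then for any costs $x_1,\ldots,x_m$,*
$$
\sum_{j=1}^m x_jF_t(\{i_j\},x_j)\le\sum_{k=s}^tU_k. \tag{8}
$$

*Proof:* See Appendix B for both lemmas. ∎

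### B. The Separation Theorem

Lemma 3 bounds energy in hindsight. It does not tell a causal policy where to put the energy of the present slot. The following theorem does.

**Theorem 1.** *Consider a scheme with reliability $\eta$ that uses energy $U_k$ in slot $k$. In each case below, there is a top-up policy that serves every accepted request and satisfies the stated bound in every slot and for every history.*

1. *If the scheme is linear, the policy is causal and $\tilde U_k\le U_k/\eta$.*
2. *For any scheme on either channel, the policy is causal and $\tilde U_k\le16.85\,U_k/\eta^2$.*
3. *For any scheme on either channel and any finite horizon, a policy that knows the whole history in advance achieves $\tilde U_k\le U_k/\eta$.*

*Proof:* See Appendix C for parts 1 and 3, and Appendix E for part 2. ∎

If $\tilde U_k\le cU_k$ in every slot, induction on (2) shows that the policy's battery, with resources multiplied by $c$, always holds at least $cE_k$. The policy is therefore $c$-feasible whenever the scheme is feasible. Together with Lemma 1, this gives the following.

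**Corollary 1.** *For any battery capacity, any traffic and energy processes as in Section II, and any $0<\delta<1$,*
$$
p_{\rm T}(17)\le p^*(B_{\max})\le p_{\rm T}(1-\delta),\qquad
p_{\rm T}(1+\delta)\le p^*_{\rm lin}(B_{\max})\le p_{\rm T}(1-\delta).
$$

Thus the search over all linear codes reduces to a control problem with one scalar level per content. By part 3, any advantage of a nonlinear code can only come from uncertainty about the future.

### C. Construction for Arbitrary Codes

Suppose first that there are finitely many costs $x_1<\cdots<x_M$, and put $x_0=0$. The chain rule suggests the levels
$$
y_i(k)=\frac1\eta\sum_{j=1}^M(x_j-x_{j-1})\big[F_k(\{1,\ldots,i\},x_j)-F_k(\{1,\ldots,i-1\},x_j)\big].
$$
By Lemma 2 and (6), they are nondecreasing, serve all accepted requests, and have energy factor $\eta^{-1}\sum_j(1-x_{j-1}/x_j)$. For the five cost classes simulated in [1], the sum is $137/60$. In general it is unbounded, because the same energy is charged once for every scale of distance.

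To avoid this, we carry what is assigned at one scale over to the next. Let $F\ge0$ be a supermodular function on the subsets of a finite set, with $F(\emptyset)=0$, and let $a$ be a nonnegative vector. For $\theta\in(0,1]$, let $L(\theta)$ be the largest maximizer of
$$
\Phi_\theta(S)=F(S)-\sum_{i\in S}\Big(\theta-\frac{a_i}{\theta}\Big). \tag{9}
$$
Put $\beta_i=\sup\{\theta:i\in L(\theta)\}$, with $\sup\emptyset=0$, and define $\mathcal T(F,a)=(\beta_i^2)_i$. For $a=0$, the vector $\beta$ is Fujishige's lexicographically optimal base [16], truncated at 1. The monotonicity below is a standard lattice argument [17].

**Lemma 4.** *We have $L(\theta)=\{i:\beta_i\ge\theta\}$ and*
$$
\beta_i\ge\min\big\{1,\ \max\{\sqrt{a_i},\,F(\{i\})\}\big\}. \tag{10}
$$
*Let $(F',a')$ be another such pair, where $a'\ge a$ and $D=F'-F$ is nondecreasing in $S$. Then $\beta'\ge\beta$ and*
$$
\sum_i(\beta_i'^2-\beta_i^2)\le2\sum_i(a_i'-a_i)+2\int_0^1\big[D(L'(\theta))-D(L(1))\big]\,d\theta. \tag{11}
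$$

*Proof:* See Appendix D. ∎

The policy in part 2 of Theorem 1 is now defined as follows. Set $s(k,x)=0$ for $x>E_p$. For $x\le E_p$, on the ground set $\mathcal N_k$, let
$$
s(k,x)=\mathcal T\big(F_k(\cdot,x),\ 9\,s(k,100x)\big),\qquad
y_i(k)=\frac1{\eta^2}\int_0^{E_p}s_i(k,x)\,dx. \tag{12}
$$
By (10), each $\beta_i$ at least triples from one scale to the next until it reaches 1. This makes the charges for any unit of energy a geometric series.

### D. When to Push

**Lemma 5.** *Suppose $A_k\le A_{\max}\le B_{\max}$. Every 1-feasible causal top-up policy can be replaced by a 1-feasible causal one that serves the same requests, and pushes only energy that would otherwise leave the battery above $B_{\max}-A_{\max}$.*

*Proof:* Let $y$ be the given policy. We construct levels $y'\le y$. In slot $k$, first raise $y'$ on demand for the requests served by $y$. Then raise $y'$ toward $y(k)$ until they are equal or the battery holds at most $B_{\max}-A_{\max}$.

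Let $P_k=\sum_i[y_i(k)-y_i'(k)]$, and suppose the two batteries satisfy $E_k'=E_k+P_{k-1}$. After spending, the new battery holds $E_k-\tilde U_k+P_k\ge0$, so the step is feasible. If $P_k=0$, the batteries now coincide. If $P_k>0$, neither of them overflows. In both cases $E'_{k+1}=E_{k+1}+P_k$. ∎

Such pushes can be essential. Let $B_{\max}=E_p$, and let $E_p$ be harvested in each of $N$ slots without requests. Afterwards nothing is harvested, and cell-edge users request the $N$ contents. An on-demand policy serves one request, while push serves all $N$.

## IV. Optimal Policy with Infinite Battery Capacity

### A. Push Is Unnecessary

**Theorem 2.** *Consider any feasible scheme with reliability $\eta$ on either channel. Let $y_i(k)$ be the largest cost among the requests for $i$ accepted up to slot $k$, or zero if there is none. Then*
$$
\sum_iy_i(k)\le\frac1\eta\sum_{t\le k}U_t\qquad\text{for all }k.
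$$
*Hence, if $B_{\max}=\infty$, this causal on-demand policy is $(1/\eta)$-feasible and serves every accepted request.*

*Proof:* Apply (8) with $s=1$ to the contents with $y_i(k)>0$, using the costs $y_i(k)$ and the bound (6). With an infinite battery, (2) restricts only cumulative energy. ∎

### B. Minimum Blocking Probability

We now adopt the statistics of [1]. There are $N$ ranked contents. In each slot, a request arrives with probability $p_u$. It asks for rank $r$ with probability $f_r$ and has an i.i.d. cost $Q$. At the end of the slot, with probability $p_c>0$, a uniformly chosen content expires. The contents below it move up one rank, and a new content enters at rank $N$. The $A_k$ are i.i.d. with mean $\bar A\in(0,\infty)$, and all these choices are independent.

For an energy price $\lambda\ge0$, define $V_r^\lambda(y)$ for $1\le r\le N$ and $0\le y\le E_p$ by
$$
\tilde V_r(y)=\Big(1-\frac{p_cr}{N}\Big)V^\lambda_r(y)+\frac{p_c(r-1)}{N}V^\lambda_{r-1}(y), \tag{13}
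$$
$$
V^\lambda_r(y)=(1-p_uf_r)\tilde V_r(y)+p_uf_r\,\mathbb E\max\Big\{\tilde V_r(y),\ 1-\lambda(Q-y)^++\tilde V_r(\max\{y,Q\})\Big\}. \tag{14}
$$
These are the Bellman equations of a single content. They define a contraction with modulus $1-p_c/N$, so they have a unique bounded solution, and $0\le V_r^\lambda\le N/p_c$.

**Theorem 3.** *In this model, on either channel,*
$$
p^*(\infty)=\lim_{B_{\max}\to\infty}p^*(B_{\max})=p_u-\min_{\lambda\ge0}\big\{\lambda\bar A+p_cV_N^\lambda(0)\big\}. \tag{15}
$$
*On-demand top-up policies approach this value. It is zero if and only if $\bar A\ge A_0=p_c\,\mathbb E[Q_{\max}]$, where $Q_{\max}$ is the largest cost among the requests that a new content receives in its lifetime, or zero if it receives none.*

*Proof:* See Appendix F. ∎

### C. Finite Bandwidth

The Gaussian converses hold at every bandwidth. Only Lemma 1 uses unlimited bandwidth. The loss at a finite bandwidth can be bounded if rates are computed by the ergodic-rate formula of [1] and added over transmissions.

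Let the unicast energy of [1] be $\gamma$ times the cost $x$. The ratio $\gamma$ is the same for all distances. To raise a level from $y$ to $Q$, the SBS transmits at the unicast power for cost $Q$ during a fraction $1-y/Q$ of the slot. This takes energy $\gamma(Q-y)$. Since the rate is concave in the received power, a user of cost $x$ collects at least a fraction $(Q-y)/\max\{x,Q\}$ of the content. By induction, at level $y$ that user holds at least the fraction $\min\{1,y/x\}$.

Hence, with one request per slot and an infinite battery, on-demand top-up is within an energy factor $\gamma$ of every code. For Rayleigh fading at the 1 bps/Hz used in [1], $\gamma\approx1.8$.

## V. Numerical Example

Consider the wideband Gaussian channel with equally popular contents, uniform user locations and $\alpha=2$. Then $Q$ is uniform on $[0,E_p]$. With $u=1-x/E_p$,
$$
\Pr(Q_{\max}>x)=\frac{p_uu}{p_uu+p_c-p_up_cu/N}.
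$$
Let $\rho=p_u/p_c$ be the mean number of requests per content. Integrating over $x$ gives
$$
\lim_{N\to\infty}\frac{A_0}{p_cE_p}=1-\frac{\ln(1+\rho)}{\rho}.
$$
In the same units, unicasting every request needs $\rho/2$ and pushing every content needs $1$. The table compares the energy rates needed for zero blocking.

| $\rho$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Better of unicast and push | 0.250 | 0.500 | 1.000 | 1.000 | 1.000 |
| Optimum over all codes | 0.189 | 0.307 | 0.451 | 0.642 | 0.760 |

At $\rho=2$, where unicast and push cost the same, on-demand top-up saves 55% of the energy.

## VI. Conclusion

We studied EH content delivery with arbitrary codes on wideband Gaussian and erasure channels, for static users with unlimited storage and no channel feedback. Top-up policies match all linear erasure codes at any battery capacity, and all codes at infinite capacity. At any capacity they are within an energy factor of 17 of all codes. With bounded arrivals, they need to push only when the battery is close to overflowing.

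Whether a nonlinear code can strictly outperform causal top-up policies with a finite battery remains open. Finite user storage, channel feedback and the exact limit at finite bandwidth are also left for future work.

## Appendix A: Proof of Lemma 1

We may assume that the levels never exceed $E_p$ and that expired contents are not raised, since both changes only reduce spending.

*Gaussian channel.* To raise $y_i$ by $\Delta$, take $e^n$ fresh groups of $\lceil n\rceil$ dimensions, one group for each value of $W_i$. Spread the squared norm $(1+\delta)n\Delta$ evenly over the group of the true value.

For each candidate value, a user of cost $x\le y_i$ applies a unit-norm matched filter to all the groups of that value so far, and takes the real part. For a wrong value the output is $\mathcal N(0,1/2)$. For the true value, its mean is at least $\sqrt{(1+\delta)n\Gamma}$. Here $\Gamma$ is a convex combination of averages of $\lceil n\rceil$ copies of $|h|^2$, so $\mathbb E|\Gamma-1|\to0$ uniformly over histories.

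Use the threshold $\sqrt{(1+\delta/2)n}$. Some wrong value exceeds it with probability at most $e^{-\delta n/2}$, and the true value exceeds it with probability tending to 1.

*Erasure channel.* Split each content into $m$ packets and encode them with a Reed–Solomon code over a sufficiently large field. At level $y$, the first $\lfloor(1+\delta)my\rfloor$ coded packets have been sent. A user of cost $x\le y$ receives a binomial number of them, with mean at least $(1+\delta)m-1$. By Chebyshev's inequality, it receives at least $m$ with probability tending to 1 uniformly.

*Feasibility.* Let $P_k$ be the sum, over the current contents, of $(1+\delta)y_i(k)$ minus the energy actually spent on $i$. It is zero on the Gaussian channel and lies in $[0,N/m]$ on the erasure channel. Choose $m$ with $N/m\le\delta^2B_{\max}$. We have
$$
U_k\le(1+\delta)\tilde U_k+P_{k-1}-P_k.
$$
Let $\tilde E_k$ be the battery state of the policy. Since $(1+\delta)(1-\delta)=1-\delta^2$, induction on (2) gives $E_k\ge(1+\delta)\tilde E_k+P_{k-1}\ge U_k$. ∎

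## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* For $i\notin S$, independence of the contents gives
$$
n\,[F_k(S\cup\{i\},x)-F_k(S,x)]=I\big(W_i;Y^k(x),W_S\big).
$$
This is nondecreasing in $S$, which is supermodularity. Equation (7) follows from the chain rule, because $Y_k(x)$ depends on the contents and the past only through $X_k$.

Let $\Xi$ be any side information such that the channel of slot $k$ is independent of $(\Xi,X_k)$. The function $g\mapsto I(X_k;Y_k(1/g)\mid\Xi)$ is concave, vanishes at $g=0$, and is at most $gnU_k$:

- On the Gaussian channel, its derivative is the minimum mean-square error in estimating the faded input, given the output and $\Xi$ [18]. This error is nonincreasing in $g$ and at most $nU_k$.
- On the erasure channel with $g<1$, its derivative is the sum over packets of the entropy of that packet, given $\Xi$ and the other received packets of the slot. This sum has the same two properties. For $g\ge1$ the function is constant.

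Therefore $(x/n)I(X_k;Y_k(x)\mid\Xi)$ lies in $[0,U_k]$ and is nondecreasing in $x$. Furthermore,
$$
I(X_k;Y_k\mid\Xi)=I(X_k;Y_k)-I(\Xi;Y_k)
$$
cannot decrease when $\Xi$ is degraded. Shrinking $S$ or increasing $x$ degrades $\Xi=(Y^{k-1}(x),W_S)$. Both monotonicity claims follow. ∎

*Lemma 3.* Order the costs so that $x_1\ge\cdots\ge x_m$, and put $S_j=\mathcal N_{s-1}\cup\{i_1,\ldots,i_j\}$. These contents do not exist before slot $s$, so $F_{s-1}(S_j,x)$ does not depend on $j$. By supermodularity and (7),
$$
x_jF_t(\{i_j\},x_j)\le x_j\big[F_t(S_j,x_j)-F_t(S_{j-1},x_j)\big]=\sum_{k=s}^t\big[G_k(S_{j-1},x_j)-G_k(S_j,x_j)\big].
$$
For $j\ge2$ we have $G_k(S_{j-1},x_j)\le G_k(S_{j-1},x_{j-1})$. For each $k$, the sum over $j$ therefore telescopes to at most $G_k(S_0,x_1)\le U_k$. ∎

## Appendix C: Proof of Theorem 1, Parts 1 and 3

*Part 1.* Let each content have dimension $m$ over the field. Identify each packet with the space of linear functionals of the contents that it reveals. For a set $\mathcal R$ of packets, let $\langle\mathcal R\rangle$ be the sum of their spaces, and define
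$$
C(\mathcal R)=\bigcap_{j\in\mathcal R}\langle\mathcal R\setminus j\rangle,\qquad C(\emptyset)=\{0\}.
$$
This is the knowledge that survives the loss of any one packet. It grows with $\mathcal R$.

The natural map from $\langle\mathcal R\rangle$ to $\bigoplus_{j\in\mathcal R}\langle\mathcal R\rangle/\langle\mathcal R\setminus j\rangle$ has kernel $C(\mathcal R)$. It is onto, because packet $j$ maps onto the $j$-th summand and to zero in the others. Hence
$$
\dim C(\mathcal R)=\dim\langle\mathcal R\rangle-\sum_{j\in\mathcal R}\big[\dim\langle\mathcal R\rangle-\dim\langle\mathcal R\setminus j\rangle\big]. \tag{16}
$$
Let $\Lambda_i$ be the space of functionals of $W_i$ alone, and put $b_i(\mathcal R)=\dim(\langle\mathcal R\rangle\cap\Lambda_i)$. Codimension is subadditive under intersection, so
$$
\dim\big(C(\mathcal R)\cap\Lambda_i\big)\ge b_i(\mathcal R)-\sum_{j\in\mathcal R}\big[b_i(\mathcal R)-b_i(\mathcal R\setminus j)\big]. \tag{17}
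$$

For a space $H$ of functionals, let $d_i(H)$ be the dimension of the projection of $H\cap(\Lambda_1\oplus\cdots\oplus\Lambda_i)$ onto $\Lambda_i$. Then $d_i$ is nondecreasing in $H$, $\sum_id_i(H)=\dim H$, and $d_i(H)\ge\dim(H\cap\Lambda_i)$.

Let $\mathcal R_g$ contain each packet sent up to slot $k$ independently with probability $g$. Define
$$
y_i(k)=\frac1{\eta m}\Big[d_i(\langle\mathcal R_1\rangle)+\int_0^1\mathbb E\,d_i\big(C(\mathcal R_g)\big)\frac{dg}{g^2}\Big]. \tag{18}
$$
These levels are causal, nondecreasing in $k$, and zero before creation.

We need two identities. For a set function $\phi$ with $\phi(\emptyset)=0$, the polynomial $\bar\phi(g)=\mathbb E\phi(\mathcal R_g)$ satisfies
$$
g\bar\phi'(g)=\mathbb E\sum_{j\in\mathcal R_g}\big[\phi(\mathcal R_g)-\phi(\mathcal R_g\setminus j)\big],\qquad
\frac{\bar\phi(g)}g=\bar\phi(1)+\int_g^1\frac{\bar\phi(u)-u\bar\phi'(u)}{u^2}\,du. \tag{19}
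$$
Both follow by differentiation. The first is the Margulis–Russo formula, which also underlies the area theorem for erasure codes [19].

Take $\phi(\mathcal R)=\dim\langle\mathcal R\rangle$. By (16), $\bar\phi(u)-u\bar\phi'(u)=\mathbb E\dim C(\mathcal R_u)$. Letting $g\downarrow0$ in (19) gives $\eta m\sum_iy_i(k)=\bar\phi'(0)$, which is the sum of the dimensions of all packets sent. This sum increases by at most $mU_k$ in slot $k$. Thus $\tilde U_k\le U_k/\eta$.

Now take $\phi=b_i$. By (17), $\bar\phi(u)-u\bar\phi'(u)\le\mathbb E\,d_i(C(\mathcal R_u))$, so $\bar\phi(g)/g\le\eta m\,y_i(k)$. For linear functions of uniform contents, $\bar\phi(1/x)=mF_k(\{i\},x)$. If $(i,x)$ is accepted, (6) therefore gives $y_i(k)\ge x$. ∎

*Part 3.* Whenever the largest accepted cost of content $i$ rises by $\Delta$ in slot $k$, create a divisible job of size $\Delta$. It is released when $i$ is created and is due in slot $k$. Give slot $k$ the capacity $U_k/\eta$.

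By the interval form of Hall's theorem [20], all jobs can be completed if, for every interval of slots, the jobs both released and due within it fit its total capacity. This condition follows from (6) and (8). Let $y_i(k)$ be the work done for content $i$ by slot $k$. ∎

## Appendix D: Proof of Lemma 4

The maximizers of a supermodular function are closed under union, so the largest one exists. Suppose that $\Phi$ and $\Phi'$ are supermodular, with largest maximizers $L$ and $L'$, and that $\Phi'-\Phi$ is nondecreasing. Then
$$
\Phi'(L\cup L')-\Phi'(L')\ge\Phi(L\cup L')-\Phi(L')\ge\Phi(L)-\Phi(L\cap L')\ge0,
$$
so $L\subseteq L'$. It follows that $L(\theta)$ shrinks as $\theta$ grows, and that $\beta'\ge\beta$.

As $u\uparrow\theta$, the set $L(u)$ is eventually constant. That set contains $L(\theta)$ and, by continuity, maximizes $\Phi_\theta$. Hence it equals $L(\theta)$, which proves $L(\theta)=\{i:\beta_i\ge\theta\}$. If $F(\{i\})+a_i/\theta\ge\theta$, adding $i$ to a set never lowers $\Phi_\theta$, so $i\in L(\theta)$. This proves (10).

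Put $z_i=\beta_i-a_i/\beta_i$. If $\beta_i=0$, then $a_i=0$ by (10), and we put $z_i=0$. Write $z(S)=\sum_{i\in S}z_i$ and $\mu(\theta)=\max_S\Phi_\theta(S)$. The function $\mu$ is continuous. Except at finitely many points, its derivative at $u$ is $-\sum_{i\in L(u)}(1+a_i/u^2)$. Integrating from $\theta$ to 1 gives
$$
\mu(\theta)=\mu(1)+\sum_{i\in L(\theta)}\big[z_i-(\theta-a_i/\theta)\big],
$$
that is,
$$
F(L(\theta))=\mu(1)+z(L(\theta)). \tag{20}
$$

We next show that
$$
F(S)\le\mu(1)+z(S)\qquad\text{whenever }S\supseteq L(1). \tag{21}
$$
Let $\theta_1>\theta_2>\cdots$ be the distinct values of the $\beta_i$ below 1. Put $L_0=L(1)$, $L_j=\{i:\beta_i\ge\theta_j\}$ and $S_j=S\cap(L_j\setminus L_{j-1})$. The set $L_{j-1}$ maximizes $\Phi_\theta$ for $\theta$ slightly above $\theta_j$. Using supermodularity and letting $\theta\downarrow\theta_j$, we get
$$
F(S\cap L_j)-F(S\cap L_{j-1})\le F(L_{j-1}\cup S_j)-F(L_{j-1})\le z(S_j).
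$$
Summing over $j$ and using (20) at $\theta=1$ proves (21).

Now let $S=L'(\theta)$, which contains $L(1)$. Apply (20) to the primed pair and (21) to the unprimed pair. Since $\max\Phi_1'\ge\Phi_1'(L(1))\ge\mu(1)+D(L(1))$, we obtain
$$
z'(L'(\theta))-z(L'(\theta))\le D(L'(\theta))-D(L(1)).
$$
The integral of the left side over $(0,1]$ is $\sum_i\beta_i'(z_i'-z_i)$. Because $\beta_i'\ge\beta_i$,
$$
\beta_i'(z_i'-z_i)\ge\beta_i'(\beta_i'-\beta_i)-(a_i'-a_i)\ge\tfrac12(\beta_i'^2-\beta_i^2)-(a_i'-a_i).
$$
This also holds when $\beta_i=0$, since then $a_i=0$. Inequality (11) follows. ∎

## Appendix E: Proof of Theorem 1, Part 2

*The policy is valid.* The recursion (12) has finite depth for each $x$. Its solution is measurable in $x$, because $F_k(S,\cdot)$ is monotone and $\mathcal T$ is a Borel map. The levels are causal.

A content that has not yet been created does not affect $F_{k-1}$. By induction over the scales, including it in the ground set gives it $s_i(k-1,x)=0$ and changes no other entry. We may therefore use the ground set $\mathcal N_k$ for both slots $k-1$ and $k$.

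By Lemma 2, $F_k-F_{k-1}$ is nondecreasing in $S$. Lemma 4 and induction over the scales give $s(k,x)\ge s(k-1,x)$, so the levels are nondecreasing. If $(i,x)$ is accepted in slot $k$, then (6) and (10) give $s_i(k,x')\ge\eta^2$ for all $x'\le x$. Hence $y_i(k)\ge x$.

*The increase at one scale.* Fix $\omega\in[0,1)$ and an integer $l_{\max}$. For $0\le l\le l_{\max}$, put
$$
x_l=E_p100^{-l-\omega},\qquad
c_l=x_l\sum_i\big[s_i(k,x_l)-s_i(k-1,x_l)\big],
$$
and let $c_{-1}=0$.

Divide the passage from $F_{k-1}$ to $F_k$ into $J$ equal steps. The functions $(1-j/J)F_{k-1}+(j/J)F_k$ are supermodular. Run the recursion (12) on each of them, and let $L_l^j(\theta)$ be the maximizer at step $j$ and scale $x_l$. Put
$$
u_l^j(\theta)=G_k\big(L_l^j(\theta),x_l\big)\in[0,U_k].
$$
Apply (11) to each step, multiply by $x_l$, and sum over $j$. The first term of (11) contributes $2\cdot9\,c_{l-1}/100$. By (7), we obtain
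$$
c_l\le0.18\,c_{l-1}+\frac2J\sum_{j=1}^J\int_0^1\big[u_l^{j-1}(1)-u_l^j(\theta)\big]\,d\theta.
$$
The sum $\sum_j[u_l^{j-1}(1)-u_l^j(1)]$ telescopes to at most $U_k$. Therefore
$$
c_l\le0.18\,c_{l-1}+\frac2J\sum_{j=1}^J\int_0^1\big[u_l^j(1)-u_l^j(\theta)\big]\,d\theta+\frac{2U_k}J. \tag{22}
$$

*The sum over scales.* Fix $j$ and omit it from the notation. By (10) and (12), the value of $\beta_i$ at scale $l+1$ is at least the smaller of 1 and three times its value at scale $l$. Thus $L_l(\theta)\subseteq L_{l'}(1)$ whenever $l\le l'$ and $\theta\ge3^{l-l'}$. Since $x_{l'}\le x_l$, the two monotonicity properties of $G_k$ give
$$
u_{l'}(1)\le u_l(\theta)\qquad\text{for }l\le l',\ \theta\ge3^{l-l'}. \tag{23}
$$
Each $u_l$ is nondecreasing in $\theta$, so
$$
\sum_l\int_0^1\big[u_l(1)-u_l(\theta)\big]d\theta=\int_0^{U_k}\sum_l\big|\{\theta:u_l(\theta)\le w<u_l(1)\}\big|\,dw,
$$
where $|\cdot|$ is Lebesgue measure.

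Fix $w$. If no scale has $u_l(1)>w$, the integrand is zero. Otherwise, let $l'\le l_{\max}$ be the last such scale. Later scales contribute nothing. For $l\le l'$, the condition $u_l(\theta)\le w$ forces $\theta<3^{l-l'}$ by (23). The integrand is thus at most $\sum_{r\ge0}3^{-r}=3/2$, and the whole expression is at most $3U_k/2$.

Summing (22) over $l$ now gives
$$
0.82\sum_{l\le l_{\max}}c_l\le3U_k+\frac{2(l_{\max}+1)U_k}{J}.
$$
The $c_l$ do not depend on $J$. Let $J\to\infty$ and then $l_{\max}\to\infty$. Substituting $x=x_l$ in (12) yields
$$
\tilde U_k=\frac{\ln100}{\eta^2}\int_0^1\sum_{l\ge0}c_l\,d\omega\le\frac{3\ln100}{0.82}\cdot\frac{U_k}{\eta^2}\le\frac{16.85\,U_k}{\eta^2}.\qquad∎
$$

## Appendix F: Proof of Theorem 3

*Converse.* Take a feasible scheme with any battery capacity, and let $y$ be the on-demand policy of Theorem 2. Its expected total energy in $K$ slots is at most $K\bar A/\eta$.

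For each content, consider the number of its accepted requests, minus $\lambda y_i$, plus $V_r^\lambda(y_i)$ at its present rank $r$. The last term is zero after expiry. By (13) and (14), this process is a supermartingale, whatever else the decisions depend on.

Since $V^\lambda\ge0$, a new content contributes at most $V_N^\lambda(0)$ in expectation to the number of accepted requests minus $\lambda$ times the energy. Each of the $N$ initial contents contributes at most $N/p_c$. The expected number of accepted requests is therefore at most
$$
\lambda K\bar A/\eta+p_cKV_N^\lambda(0)+N^2/p_c.
$$
Divide by $K$, and let $K\to\infty$ and $\eta\uparrow1$. This shows that $p^*(B_{\max})$ is at least the right side of (15).

*Achievability.* A *local rule* serves one content on demand, using only that content's own rank and request history and a seed drawn at its creation. Let $\sigma(e)$ be the supremum of the expected number of requests served, over local rules with expected final level at most $e$.

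The function $\sigma$ is bounded and nondecreasing, and it is concave because rules can be randomized. By dynamic programming, $\sup_{e\ge0}[\sigma(e)-\lambda e]=V_N^\lambda(0)$. Taking $\lambda$ to be a supergradient gives
$$
\sigma(e)=\min_{\lambda\ge0}\{\lambda e+V_N^\lambda(0)\},\qquad e>0.
$$
The right side of (15) thus equals $p_u-p_c\sigma(\bar A/p_c)$.

Choose a local rule with expected final level below $\bar A/p_c$, and apply it to every new content. Ignore the initial contents. If the battery cannot pay for a top-up, abandon that content permanently.

Let $\hat U_k$ be the spending of this rule in a two-sided stationary version of the system without a battery constraint. It bounds the actual spending. The sequence $(\hat U_k,A_k)$ is a time-invariant function of i.i.d. inputs, so it is stationary and ergodic. Contents are created at rate $p_c$, so $\mathbb E\hat U_k<\bar A$. By the ergodic theorem, as in [21], the stationary sequence
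$$
\hat D_k=\sup_{j\le k}\sum_{t=j}^{k-1}(\hat U_t-A_t)
$$
is finite almost surely. Unrolling (2) gives
$$
E_k\ge\min\Big\{\sum_{t=1}^{k-1}(A_t-\hat U_t),\ B_{\max}-\hat D_k\Big\}.
$$
The first term tends to infinity almost surely. An abandonment requires $E_k<E_p$, so the long-run rate of abandonments is at most $\Pr(\hat D_1>B_{\max}-E_p)$. This probability tends to zero as $B_{\max}\to\infty$, and is zero when $B_{\max}=\infty$. Each abandonment loses at most $1+N/p_c$ requests in expectation.

Hence, as $B_{\max}\to\infty$ and also for $B_{\max}=\infty$, on-demand policies approach $p_u-p_c\sigma(e)$ for every $e<\bar A/p_c$. Apply this with the resources multiplied by $1-\delta$, and use Lemma 1. Since $\sigma$ is continuous on $(0,\infty)$, letting $\delta\downarrow0$ proves (15).

*Zero blocking.* A new content reaches rank $r$ with probability $r/N$ and then stays there for $N/(p_cr)$ slots on average. It therefore receives $p_u/p_c$ requests on average.

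If $\bar A\ge A_0$, the rule that serves every request is admissible, and (15) is zero. If $\bar A<A_0$, the final level $y$ of every admissible rule satisfies
$$
\Pr(y<Q_{\max})\ge\frac{\mathbb E[Q_{\max}-y]}{E_p}\ge\frac{A_0-\bar A}{p_cE_p}.
$$
On this event at least one request is blocked. Thus $p^*(\infty)\ge(A_0-\bar A)/E_p>0$. ∎
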